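# Overfitting has a floor: the exact model-independent trade-off between accuracy and the generalization gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a learning algorithm be accurate without overfitting? Model-independent analyses bound the generalization gap from above, but they do not say how much of it a better algorithm could remove. We prove a lower bound that holds for every model, every bounded loss and every algorithm, deterministic or stochastic. With $n$ data points and any $\lambda>0$, the worst-case value of the excess risk plus $\lambda$ times the expected generalization gap is essentially at least the minimax excess risk at data length $n\ln(1+\lambda)/\lambda$. The factor $\ln(1+\lambda)/\lambda$ is optimal for every $\lambda$. For scaling laws $n^{-\beta}$ with $0<\beta<1$, this determines the entire model-independent frontier between accuracy and overfitting, including constants. In particular, an asymptotically optimal algorithm has a gap of at least $\beta/2$ times its excess risk. For VC classes, we find the least possible gap at accuracy $\varepsilon$. With clean labels it is asymptotic to $\nu/(n\ln(n\varepsilon))$, for an explicit graph density $\nu$. With arbitrary labels it has order $\mathrm{VCdim}/(n\varepsilon)$. Finally, we obtain a Rényi entropy no-free-lunch theorem that applies to every model.

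## 1 Introduction

Large machine learning models perform better on their training data than on new data. This difference, the ***generalization gap***, is usually treated as a defect to be bounded by theory and reduced by regularization. Whether it can be removed, and at what cost, is a separate question.

Suzuki and Wang (2025) proposed to study the gap without reference to the construction of the model. Their starting point is that data stored on a computer lie in a countable set, so a test point repeats a training point with positive probability. For deterministic symmetric algorithms, they bound the gap in terms of the Rényi entropy $H_\alpha$ of the data distribution. They also show that learning an arbitrary function requires on the order of $\exp(H_\alpha)$ data points.

These results leave open the case of most interest, in which the model has structure, the data are sufficient, and the algorithm succeeds. Must such an algorithm still overfit? We cannot simply assume that it fits its training data. It may regularize, add noise, discard data, or make deliberate mistakes on training points to cancel its advantage there. A lower bound has to cover all of these possibilities.

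This paper shows that **the learning curve alone forces a generalization gap**. Let $r(m)$ be the minimax excess risk with $m$ data points. Up to the explicit error terms in Theorem 1, every algorithm with $n$ data points satisfies

$$
\sup_Q\big\{\text{excess risk}+\lambda\cdot\text{generalization gap}\big\}\ \ge\ r\!\left(n\,\frac{\ln(1+\lambda)}{\lambda}\right)\qquad(\lambda>0).
$$

The cause is the repetition of data points. We train the algorithm on a sequence in which earlier points recur according to a Pólya urn. Such a sequence can be produced from about $n\ln(1+\lambda)/\lambda$ independent observations, and the harm done by the repetitions is exactly $\lambda$ times the average gap. An accurate algorithm with too small a gap would therefore beat the minimax risk.

The main contributions are the following.

1. We prove the inequality above for every model and every bounded loss (Theorem 1).
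2. We prove that it is exact. For each scaling exponent $\beta\in(0,1)$, it yields a frontier between excess risk and gap, and a single model attains every point of that frontier (Theorem 2). For arbitrary models, it is tight up to logarithmic factors and a constant factor in the accuracy (Theorem 3).
3. We determine the least gap for VC classes, with the exact constant for clean labels. This shows that label noise increases the overfitting that accurate algorithms must incur (Theorem 4).
4. We show that the lower bound is witnessed by distributions of Rényi entropy at most $\ln(n/\lambda)+O_\alpha(1)$. This extends the entropy version of the no-free-lunch theorem to all models and to data lengths at which learning succeeds (Theorem 5).

## 2 Related work

On a countable space, the gap of every algorithm is at most the total variation distance between the empirical and true distributions. That distance is well understood (Berend and Kontorovich, 2013; Cohen et al., 2020). Like the bound of Suzuki and Wang (2025), it concerns the algorithms that overfit most. We study the accurate algorithms that overfit least.

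The necessity of fitting or memorizing has been established in particular settings. Feldman (2020) treats classification under long-tailed priors and relates label memorization to the expected gap. Cheng et al. (2022) and Cheng and Barber (2026) treat overparameterized regression. Brown et al. (2021) and Attias et al. (2024) prove lower bounds on retained information for specific prediction tasks and for stochastic convex optimization. A lower bound on information does not imply one on the gap, since an algorithm may store a data point without fitting it.

In the general setting, Shalev-Shwartz et al. (2010) show that learnability is equivalent to the existence of a stable asymptotic empirical risk minimizer. The upper bound in Theorem 3 iterates their resampling argument. Chen et al. (2018) observe that stability plus optimization error is at least the minimax risk at the same data length. They obtain trade-offs by assuming a stability bound at all data lengths and choosing a convenient one. Our theorem uses the algorithm at a single data length, and assumes only a bound on its signed expected gap.

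The identity behind Theorem 1 is a relative of covariance penalties (Efron, 2004) and fingerprinting lemmas (Bun et al., 2014), especially the Beta-prior version of Steinke and Ullman (2017) and the exponential-family version of Kamath et al. (2022). Those lemmas are applied to an explicit hard family of distributions. We use the Dirichlet process to turn one learning algorithm into another, so no hard family has to be known. Our matching algorithms use the one-inclusion graph (Haussler et al., 1994) and the exponential mechanism (McSherry and Talwar, 2007).

**Organization of the paper.** Section 3 gives the definitions. Section 4 states the main theorem, its exactness and its consequences. Section 5 gives the no-free-lunch theorem, and Section 6 discusses limitations.

## 3 Preliminaries

**Notation.** We identify a distribution $Q$ on a countable set with its mass function, and write $\operatorname{supp}Q$ for its support. For a data sequence $S$, we write $|S|$ for its length, $S_{-i}$ for the sequence without its $i$-th entry, and $\widehat Q_S$ for its empirical distribution. For $0<\alpha<1$, the Rényi entropy is $H_\alpha(Q)=\frac1{1-\alpha}\ln\sum_zQ(z)^\alpha$. Throughout,

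$$
\kappa(\lambda):=\frac{\lambda}{\ln(1+\lambda)}=\int_0^1(1+\lambda)^t\,dt,\qquad \kappa(0):=1 .
$$

The integral shows that $\kappa$ is increasing and concave, with $\kappa'(0)=1/2$.

### 3.1 Learning Problems on a Countable Data Space

**Definition 1 (Learning problem).** A learning problem consists of an at most countable data space $\mathcal Z$, a model $\mathcal H$, a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and a nonempty family $\mathcal Q$ of distributions on $\mathcal Z$. We require $\mathcal Q$ to be ***closed under reweighting***: if $Q\in\mathcal Q$ and $\operatorname{supp}P\subseteq\operatorname{supp}Q$, then $P\in\mathcal Q$.

**Example 1 (Distribution-free settings).** The family of all distributions is closed under reweighting. So are the family of distributions labeled by some function in a given class, and the family of distributions with at most $k$ support points.

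An algorithm with data length $n$ assigns to each $S\in\mathcal Z^n$ a distribution on $\mathcal H$, where $\mathcal H$ carries the $\sigma$-field generated by the maps $\ell(\cdot,z)$. We assume neither symmetry nor determinism.

### 3.2 Excess Risk, Generalization Gap and Learning Curve

For $S=(Z_1,\dots,Z_n)$, let

$$
\mathrm{Risk}_Q(h)=\mathbb E_{Z\sim Q}\,\ell(h,Z),\qquad \mathrm{EmpRisk}_S(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i),\qquad \mathrm{Opt}(Q)=\inf_{h\in\mathcal H}\mathrm{Risk}_Q(h).
$$

**Definition 2 (Excess risk and gap).** With expectations over $S\sim Q^n$ and the randomness of the algorithm $A$, define

$$
\begin{aligned}
\mathrm{Exc}(A,Q)&=\mathbb E\,\mathrm{Risk}_Q(A(S))-\mathrm{Opt}(Q),\\
\mathrm{Gap}(A,Q)&=\mathbb E\big[\mathrm{Risk}_Q(A(S))-\mathrm{EmpRisk}_S(A(S))\big].
\end{aligned}
$$

Write $\mathrm{Exc}(A)$ and $\mathrm{Gap}(A)$ for their suprema over $Q\in\mathcal Q$.

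**Definition 3 (Learning curve and least gap).** The ***learning curve*** $r(m)$ is the infimum of $\mathrm{Exc}(A)$ over algorithms with data length $m$. The ***least gap*** at accuracy $\varepsilon$ is

$$
G_n(\varepsilon)=\inf\{\mathrm{Gap}(A): A\text{ has data length }n,\ \mathrm{Exc}(A)\le\varepsilon\},
$$

where the infimum of the empty set is $+\infty$.

**Remark 1 (Why the signed expected gap is used).** The empirical risk fluctuates even for a hypothesis chosen without looking at the data. The expectation removes this fluctuation and retains the systematic advantage on training points. A lower bound on it also bounds the expected absolute gap from below.

## 4 Generalization Gap Floor Determined by the Learning Curve

Section 4.1 states the lower bound, and Section 4.2 shows that it is exact. Section 4.3 converts it into a condition on the data length. Section 4.4 applies it to clean and noisy labels.

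### 4.1 Main Theorem: A Lower Bound for Every Model and Every Algorithm

**Theorem 1 (Generalization gap floor).** Fix a learning problem, an algorithm $A$ with data length $n\ge1$, and $\lambda>0$. Put $n_\lambda=n\ln(1+\lambda)/\lambda$. For every integer $m>n_\lambda$,

$$
\sup_{Q\in\mathcal Q}\big\{\mathrm{Exc}(A,Q)+\lambda\,\mathrm{Gap}(A,Q)\big\}\ \ge\ (1-p)\,r(m),
$$

where

$$
p=\min\left\{\frac{n_\lambda}{m},\ \exp\left(-\frac{(m-n_\lambda)^2}{m+n_\lambda}\right)\right\}.
$$

**Remark 2 (Theorem 1 is model-independent).** The model enters only through its learning curve. No parameter count, norm, convexity or uniform convergence is involved. When $n_\lambda\to\infty$, one can take $m=(1+o(1))n_\lambda$ with $p=o(1)$.

**Remark 3 (Repetition is essential).** The analogous statement fails if only non-atomic input distributions are allowed. A classifier could then be made wrong on its whole training set without changing its risk. On a countable space, mistakes on training points have a cost, and Theorem 1 measures it.

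### 4.2 The Exact Trade-off under a Scaling Law

For $0<\beta\le1$ and $a\ge1$, define

$$
\Gamma_\beta(a)=\sup_{\lambda>0}\frac{\kappa(\lambda)^\beta-a}{\lambda}.
$$

Since $\kappa^\beta$ is concave and unbounded, $0<\Gamma_\beta(a)\le\Gamma_\beta(1)=\beta/2$.

**Theorem 2 (Exact frontier between accuracy and overfitting).**

(i) Consider any learning problem with $r(m)\sim\gamma m^{-\beta}$, where $\gamma>0$ and $0<\beta\le1$. Fix $a\ge1$. If algorithms $A_n$ with data length $n$ satisfy $\mathrm{Exc}(A_n)\le(a+o(1))\,r(n)$, then

$$
\mathrm{Gap}(A_n)\ge(\Gamma_\beta(a)-o(1))\,r(n).
$$

(ii) For each $0<\beta<1$, there is a learning problem with $r(m)=(m+1)^{-\beta}$ in which, for every $a\ge1$, some algorithms $A_n$ satisfy both

$$
\mathrm{Exc}(A_n)\le(a+o(1))\,r(n),\qquad \mathrm{Gap}(A_n)\le(\Gamma_\beta(a)+o(1))\,r(n).
$$

**Remark 4 (Optimal algorithms must overfit).** At $a=1$, the theorem says that the gap of an asymptotically minimax algorithm is at least $(\beta/2-o(1))\,r(n)$. For a power law, this is $-\frac12nr'(n)$. The more a problem benefits from additional data, the more an optimal algorithm must overfit the data it has.

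**Remark 5 (Theorem 1 is sharp for every $\lambda$).** The tangent to the concave function $\kappa^\beta$ at $\lambda$ has some intercept $a\ge1$, and its slope is $\Gamma_\beta(a)$. The algorithms in (ii) therefore satisfy $\mathrm{Exc}(A_n)+\lambda\,\mathrm{Gap}(A_n)\le(1+o(1))\,n_\lambda^{-\beta}$. Hence $\ln(1+\lambda)/\lambda$ cannot be replaced by a smaller number for any $\lambda$.

### 4.3 Necessary and Sufficient Data Length for a Small Gap

Define the ***effective dimension*** of a problem at accuracy $\varepsilon$ by

$$
d(\varepsilon)=\sup_{m\ge0}\ m\,(r(m)-\varepsilon).
$$

**Theorem 3 (Least gap of an arbitrary model).** Let $0<\varepsilon\le1/2$, suppose that $d=d(\varepsilon)\in(0,\infty)$, and let $n\ge2(d+1)/\varepsilon$. Then

$$
G_n(\varepsilon/2)\ge\frac{d}{8n\ln(en/d)},\qquad G_n(2\varepsilon)\le\frac{(d+1)\,(11+2\log_2(1/\varepsilon))}{n}.
$$

**Remark 6 (Comparison with AIC).** For regular statistical models, the expected gap of maximum likelihood is asymptotically the number of parameters divided by $n$ (Akaike, 1974). Theorem 3 gives a counterpart for arbitrary models, with the dimension read off from the learning curve. Up to logarithmic factors and a constant factor in $\varepsilon$, a gap of $g$ requires data length $d(\varepsilon)/g$. The upper bound comes from training on a subsample, so no regularizer improves on discarding data by more than these factors.

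### 4.4 Why does label noise force more overfitting?

Zhang et al. (2017) observed that randomizing labels greatly increases the gap. Suzuki and Wang (2025) explain this by comparing upper bounds. We can now compare the least gaps themselves.

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$, with $\mathcal X$ countable. Let $W$ be a nonempty set of restrictions of members of $\mathcal F$ to one finite subset of $\mathcal X$. Let $E(W)$ be the set of unordered pairs in $W$ that differ at exactly one input. Define $\nu(\mathcal F)$ as the supremum of $|E(W)|/|W|$ over those $W$ whose members all agree at some input. If $\mathcal F$ has VC dimension $v$, then $(v-1)/2\le\nu(\mathcal F)\le v$. The lower bound comes from a face of a shattered cube, and the upper bound is due to Haussler et al. (1994).

**Theorem 4 (Least gap of a VC class).** Let $\mathcal F$ have VC dimension $2\le v<\infty$, and use the 0-1 loss.

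(i) *Clean labels.* Let $\mathcal H=\{0,1\}^{\mathcal X}$, and let $\mathcal Q$ consist of the distributions labeled by some $f\in\mathcal F$. If $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, then

$$
G_n(\varepsilon_n)=(1+o(1))\,\frac{\nu(\mathcal F)}{n\ln(n\varepsilon_n)}.
$$

(ii) *Arbitrary labels.* Let $\mathcal H=\mathcal F$, and let $\mathcal Q$ consist of all distributions. There is a universal constant $C$ such that, for $0<\varepsilon\le1/12$ and $n\ge Cv/\varepsilon^2$,

$$
\frac{v}{72\,n\varepsilon}\le G_n(\varepsilon)\le\frac{Cv}{n\varepsilon}.
$$

**Remark 7 (Two different regimes).** The quantity $n\,\mathrm{Gap}(A,Q)$ is the total expected advantage on the training points. With clean labels, it can be made to vanish as the data grow, although only logarithmically. With arbitrary labels, it remains of order $v/\varepsilon$ however large $n$ becomes. Part (i) also shows that the logarithm in the lower bound of Theorem 3 is necessary.

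## 5 Rényi Entropy No-free-lunch Theorem for Every Model

The no-free-lunch theorem of Suzuki and Wang (2025) concerns the class of all functions and data lengths below $\exp(H_\alpha)$. The next theorem has neither restriction.

**Theorem 5 (No-free-lunch theorem under an entropy constraint).** Put $C_\alpha=2(1-e^{-\alpha/8})^{-1/(1-\alpha)}$. For a learning problem and $\theta\ge1$, let

$$
\mathcal Q_\theta=\{Q\in\mathcal Q:\ \exp(H_\alpha(Q))\le C_\alpha\theta\ \text{ for all }\alpha\in(0,1)\}.
$$

Every algorithm $A$ with data length $n\ge1$ satisfies

$$
\sup_{Q\in\mathcal Q_\theta}\Big\{\mathrm{Exc}(A,Q)+\frac n\theta\,\mathrm{Gap}(A,Q)\Big\}\ \ge\ \frac12\,r\Big(\Big\lceil2\theta\ln\Big(1+\frac n\theta\Big)\Big\rceil\Big)-2\Big(1+\frac n\theta\Big)e^{-\theta}.
$$

Here $r$ is the learning curve of the full family $\mathcal Q$.

**Corollary 6 (The unrestricted model).** Consider binary classification on a countably infinite input space, with all classifiers and all deterministic labelings allowed. Fix $\alpha\in(0,1)$. There is a constant $C=C(\alpha)$ such that the following holds whenever $H\ge0$ and $C\ln n\le e^H\le n/C$. Among algorithms whose expected risk is at most $1/10$ on all distributions with $H_\alpha(Q)\le H$, the least worst-case gap over those distributions lies between $e^H/(Cn)$ and $Ce^H/n$.

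**Remark 8 (The role of the entropy).** The quantity $\exp(H_\alpha)$ was known to give the data length at which the unrestricted model begins to learn. Corollary 6 shows that it also gives the total advantage on training points that a successful algorithm must retain at much larger data lengths.

## 6 Limitations, discussions, and future work

### 6.1 The lower bounds are worst-case statements

No such bound can hold for each distribution separately, because an algorithm may ignore its data and output a hypothesis suited to one distribution. Our proof does locate the overfitting: it occurs on average over random reweightings of a hard distribution. Families with a fixed input marginal are generally not closed under reweighting and are not covered.

### 6.2 Is the frontier attained by every model?

It is not. Theorem 2 gives the best bound that can be deduced from the learning curve, and the model attaining it is constructed for that purpose. Individual models can force more overfitting, as Theorem 4(ii) illustrates. Determining $G_n$ up to constant factors for every model remains open.

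### 6.3 A small gap need not be desirable

The algorithms attaining the frontier are randomized and make deliberate mistakes on some training points. Shuffling their input makes them symmetric, but we do not claim deterministic versions. They serve to establish sharpness and are not proposed as training methods.

## 7 Contents in Appendix

Appendix A proves Theorem 1. Appendix B constructs the matching algorithms and proves Theorem 2. Appendix C treats VC classes. Appendix D proves the remaining results.

## 8 Conclusion

The learning curve of a problem imposes a generalization gap on every accurate algorithm, whatever the construction of the model. The trade-off is governed by the function $\ln(1+\lambda)/\lambda$, and it is exact under scaling laws $n^{-\beta}$ with $0<\beta<1$. As long as further scaling of the data improves the optimal risk at such a rate, optimal algorithms must overfit by a fixed fraction of their remaining excess risk.

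## Appendix A. Proof of Theorem 1

### A.1 The Dirichlet Process

We use the following classical facts (Ferguson, 1973; Blackwell and MacQueen, 1973; Sethuraman, 1994). Fix a distribution $Q$ and $\theta>0$. Let $\xi_j\sim Q$ and $V_j\sim\mathrm{Beta}(1,\theta)$, for $j\ge1$, all be independent. Define the random distribution

$$
P=\sum_{j\ge1}V_j\prod_{i<j}(1-V_i)\,\delta_{\xi_j},\tag{A.1}
$$

and write $P\sim\mathrm{DP}(\theta,Q)$. Then $\mathbb EP=Q$, and $\operatorname{supp}P\subseteq\operatorname{supp}Q$ almost surely. If $Q$ has finite support, $P$ has the Dirichlet distribution with parameters $\theta Q(z)$. If $Z_1,Z_2,\dots$ are conditionally independent with law $P$, then

$$
\Pr(Z_{i+1}=z\mid Z_1,\dots,Z_i)=\frac{\theta Q(z)+\#\{j\le i:Z_j=z\}}{\theta+i}.\tag{A.2}
$$

### A.2 Proof idea and the urn identity

The sequence $S=(Z_1,\dots,Z_n)$ has two descriptions. Given $P$, it is an independent sample from a member of $\mathcal Q$, so the guarantees of $A$ apply. By (A.2), it can also be generated from a smaller number of draws from $Q$. The next lemma connects the two.

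**Lemma 7 (Urn identity).** Let $\theta=n/\lambda$, $P\sim\mathrm{DP}(\theta,Q)$, $S\sim P^n$ given $P$, and $h=A(S)$. Then

$$
\mathbb E\big[\mathrm{Exc}(A,P)+\lambda\,\mathrm{Gap}(A,P)\big]=\mathbb E\,\mathrm{Risk}_Q(h)-\mathbb E\,\mathrm{Opt}(P).
$$

*Proof.* Compute $\mathbb E\,\ell(h,Z_{n+1})$ by conditioning first on $(P,S,h)$ and then on $(S,h)$ alone. By (A.2),

$$
\mathbb E\,\mathrm{Risk}_P(h)=\frac{\theta\,\mathbb E\,\mathrm{Risk}_Q(h)+n\,\mathbb E\,\mathrm{EmpRisk}_S(h)}{\theta+n}.
$$

Multiplying by $1+\lambda=(\theta+n)/\theta$ and rearranging gives

$$
\mathbb E\,\mathrm{Risk}_P(h)+\lambda\,\mathbb E\big[\mathrm{Risk}_P(h)-\mathrm{EmpRisk}_S(h)\big]=\mathbb E\,\mathrm{Risk}_Q(h).
$$

Subtract $\mathbb E\,\mathrm{Opt}(P)$, which is well defined because $\mathrm{Opt}$ is continuous in total variation. ∎

### A.3 Completion of the proof of Theorem 1

Generate $S$ as follows. At step $i=1,\dots,n$, with probability $\theta/(\theta+i-1)$ take a fresh draw from $Q$. Otherwise, copy a uniformly chosen earlier entry. This produces the law (A.2). The *pattern* of fresh draws and copies is independent of the values drawn, and its law does not depend on $Q$.

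Let $K$ be the number of fresh draws. Then $K-1$ is a sum of independent Bernoulli variables, with mean

$$
\sum_{i=1}^{n-1}\frac{\theta}{\theta+i}\le\theta\ln\Big(1+\frac n\theta\Big)=n_\lambda .
$$

Markov's inequality and the multiplicative Chernoff bound give $\Pr(K>m)=\Pr(K-1\ge m)\le p$.

Define an algorithm $B$ with data length $m$. It samples a pattern conditioned on $K\le m$, fills the fresh positions with its first $K$ data points, makes the prescribed copies, and runs $A$. This definition does not involve $Q$.

Fix $Q\in\mathcal Q$. Since $\mathbb EP=Q$, we have $\mathbb E\,\mathrm{Opt}(P)\le\mathrm{Opt}(Q)$. Also, $\mathrm{Risk}_Q(h)-\mathrm{Opt}(Q)\ge0$ for every $h$. Lemma 7 therefore gives

$$
\mathbb E\big[\mathrm{Exc}(A,P)+\lambda\,\mathrm{Gap}(A,P)\big]\ge\mathbb E\big[\mathrm{Risk}_Q(h)-\mathrm{Opt}(Q)\big]\ge(1-p)\,\mathrm{Exc}(B,Q).\tag{A.3}
$$

Almost surely $P\in\mathcal Q$, so the left side is at most the supremum in Theorem 1. Take the supremum over $Q$ on the right, and use $\mathrm{Exc}(B)\ge r(m)$. ∎

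## Appendix B. Proof of Theorem 2

For part (i), fix $\lambda>0$ and apply Theorem 1 with $m=\lceil n_\lambda+n^{2/3}\rceil$. Then $p\to0$ and $r(m)/r(n)\to\kappa(\lambda)^\beta$. Hence

$$
a+\lambda\liminf_n\frac{\mathrm{Gap}(A_n)}{r(n)}\ge\kappa(\lambda)^\beta .
$$

Rearranging and taking the supremum over $\lambda$ proves (i).

For part (ii), we first construct, for each $\mu$, an algorithm that controls the excess risk plus $\mu$ times the gap. We then choose $\mu$ from the data so as to control the two quantities separately.

### B.1 Noise-free Problems and Leave-one-out Errors

Call a problem ***noise-free*** if it has the following form.

- The data space is $\mathcal X\times\mathcal Y$, and $\mathcal H$ consists of all maps from $\mathcal X$ to a countable set of actions.
- The loss is $L(h(x),y)$. For each $y$, some action has loss $0$ and some action has loss $1$.
- For a family $\mathcal F$ of partial maps from $\mathcal X$ to $\mathcal Y$, the family $\mathcal Q$ consists of the distributions supported on the graph of some $f\in\mathcal F$.

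In such a problem $\mathrm{Opt}=0$ on $\mathcal Q$. All samples in this appendix lie on the graph of some $f\in\mathcal F$. On other samples, algorithms may act arbitrarily.

A ***rule*** takes a finite labeled set and a new input, and returns a random action. For finite $U\subseteq\operatorname{dom}f$ and $x\in U$, let $e_f(x,U)$ be its expected loss at $(x,f(x))$ when given $U\setminus\{x\}$ labeled by $f$.

For an algorithm $B$ defined at several data lengths, let $\bar\ell(S,z)=\mathbb E\,\ell(B(S),z)$, averaging only over its internal randomness. Its leave-one-out and training errors are

$$
\mathrm{LOO}(S)=\frac1{|S|}\sum_i\bar\ell(S_{-i},Z_i),\qquad \mathrm{Tr}(S)=\frac1{|S|}\sum_i\bar\ell(S,Z_i).
$$

**Lemma 8 (Random truncation).** Let $1\le n_0\le n$ and $D\ge0$. Suppose that all samples with $n_0<|S|\le n+1$ satisfy

$$
\mathrm{LOO}(S)\le\varepsilon,\qquad |S|\,(\mathrm{LOO}(S)-\mathrm{Tr}(S))\le D,\qquad \mathrm{Tr}(S)\le t.
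$$

Then some algorithm $A$ with data length $n$ satisfies

$$
\mathrm{Exc}(A)\le\varepsilon,\qquad n\,\mathrm{Gap}(A)\le D+\frac{t}{\ln((n+1)/n_0)}.
$$

*Proof.* Let $\Lambda=\sum_{N=n_0}^n1/N\ge\ln((n+1)/n_0)$. The algorithm $A$ chooses $N\in\{n_0,\dots,n\}$ with probability $1/(N\Lambda)$ and runs $B$ on the first $N$ points.

Fix $Q$. Let $R_N$ and $T_N$ be the expected risk and expected training error of $B$ at length $N$. Then $R_N$ is the expectation of $\mathrm{LOO}$ at length $N+1$. Thus $R_N\le\varepsilon$ and $N(R_N-T_{N+1})\le D$. Unused points contribute zero expected gap, so

$$
n\,\mathrm{Gap}(A,Q)=\sum_{N=n_0}^n\frac{N(R_N-T_N)}{N\Lambda}\le D+\frac{T_{n+1}-T_{n_0}}{\Lambda}\le D+\frac t\Lambda.\qquad∎
$$

### B.2 Forgetting at a Rate Determined by Multiplicity

For $\mu\ge0$ and integers $c\ge0$, define

$$
k_\mu(u)=\frac{\kappa(\mu)}{1+\mu(1-u)},\qquad \psi_\mu(c)=\int_0^1u^c\,k_\mu(u)\,du .
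$$

Then $\psi_\mu(0)=1$, and $\psi_\mu$ is positive and decreasing. For $c\ge1$, put

$$
\begin{aligned}
p_\mu(c)&=c\,\psi_\mu(c-1)=\int_0^1cu^{c-1}k_\mu(u)\,du,\\
q_\mu(c)&=c\,(\psi_\mu(c-1)-\psi_\mu(c))=\int_0^1cu^{c-1}(1-u)\,k_\mu(u)\,du .
\end{aligned}
$$

Since $cu^{c-1}$ is a probability density on $[0,1]$,

$$
p_\mu(c)+\mu q_\mu(c)=\kappa(\mu),\qquad 0\le q_\mu(c)\le p_\mu(c)\le\kappa(\mu),\qquad q_\mu(c)\le\frac1{\ln(1+\mu)}.\tag{B.1}
$$

The last inequality, for $\mu>0$, follows from the identity. The integrals also show that $p_\mu(c)$ and $q_\mu(c)$ are continuous in $\mu$, uniformly in $c$, on every bounded interval.

For a sample $S$, let $U$ be its set of distinct inputs, let $c_x$ be the multiplicity of $x$, and write $e_x=e_f(x,U)$ for $x\in U$. The numbers $e_x$ are determined by $S$.

Given a rule and $b\in[0,1]$, the algorithm $B_{\mu,b}$ chooses its action at each input $x$ as follows.

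- With probability $\psi_\mu(c_x)$, it applies the rule to the labeled set $U\setminus\{x\}$.
- Otherwise $c_x\ge1$, so the label of $x$ is known. It then chooses an action of loss $1$ with probability $b$, and one of loss $0$ with probability $1-b$.

Its expected loss at $x\in U$ is $b+\psi_\mu(c_x)(e_x-b)$. After one copy of $x$ is deleted, this becomes $b+\psi_\mu(c_x-1)(e_x-b)$. Hence, with $s=|S|$,

$$
\mathrm{LOO}(S)=b+\frac1s\sum_{x\in U}p_\mu(c_x)(e_x-b),\qquad \mathrm{LOO}(S)-\mathrm{Tr}(S)=\frac1s\sum_{x\in U}q_\mu(c_x)(e_x-b).\tag{B.2}
$$

### B.3 Attaining the Frontier

**Proposition 9.** Let $\gamma>0$ and $0<\beta<1$. Suppose that a noise-free problem has a rule with $\sum_{x\in U}e_f(x,U)\le\gamma|U|^{1-\beta}$ for all $f$ and $U$. For every $a\ge1$, there are algorithms $A_n$ with

$$
\mathrm{Exc}(A_n)\le(a+o(1))\,\gamma n^{-\beta},\qquad \mathrm{Gap}(A_n)\le(\Gamma_\beta(a)+o(1))\,\gamma n^{-\beta}.
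$$

*Proof.* Write $\rho=\gamma n^{-\beta}$, $\Gamma=\Gamma_\beta(a)$, $M=e^{1/\Gamma}$ and $n_0=n-\lfloor\sqrt n\rfloor$. All estimates below are uniform in $\mu\in[0,M]$ and in samples of length $s\in[n_0,n+1]$.

Put $b_\mu=(1-\beta)\kappa(\mu)^\beta\rho$, which is at most $1$ for large $n$. Let $\mathrm{LOO}_\mu$ and $\mathrm{Tr}_\mu$ refer to $B_{\mu,b_\mu}$, and define

$$
\varphi_\mu(S)=\frac{\mathrm{LOO}_\mu(S)}{\rho}-a,\qquad \chi_\mu(S)=\frac{\mathrm{LOO}_\mu(S)-\mathrm{Tr}_\mu(S)}{\rho}-\Gamma,\qquad \sigma_\mu=\max\{\varphi_\mu,\chi_\mu\}.
$$

We have $\sum_xe_x=O(s\rho)$ and $|U|\le s$, and $b_\mu/\rho$ is a fixed continuous function of $\mu$. By (B.2), the functions $\mu\mapsto\varphi_\mu(S)$ and $\mu\mapsto\chi_\mu(S)$ are therefore bounded and equicontinuous, uniformly in $S$ and $n$.

*Step 1: every sample has a good parameter.* Let $k=n/\kappa(\mu)$. Concavity gives $|U|^{1-\beta}\le(1-\beta)k^{-\beta}|U|+\beta k^{1-\beta}$. Since $b_\mu=\gamma(1-\beta)k^{-\beta}$, it follows that

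$$
\sum_{x\in U}(e_x-b_\mu)\le\gamma\beta k^{1-\beta}.
$$

By (B.1) and (B.2),

$$
\mathrm{LOO}_\mu+\mu(\mathrm{LOO}_\mu-\mathrm{Tr}_\mu)=b_\mu+\frac{\kappa(\mu)}{s}\sum_{x\in U}(e_x-b_\mu)\le\kappa(\mu)^\beta\rho\Big(1-\beta+\frac{\beta n}{s}\Big).
$$

The definition of $\Gamma$ gives $\kappa(\mu)^\beta\le a+\mu\Gamma$. The last inequality in (B.1) gives

$$
\mathrm{LOO}_M-\mathrm{Tr}_M\le\frac{\gamma s^{-\beta}}{\ln(1+M)}\le(\Gamma+o(1))\rho .
$$

Thus there are numbers $\delta_n\ge0$ tending to $0$ such that $\varphi_\mu+\mu\chi_\mu\le\delta_n$ for all $\mu$, and $\chi_M\le\delta_n$.

The closed sets $\{\mu:\varphi_\mu\le\delta_n\}$ and $\{\mu:\chi_\mu\le\delta_n\}$ therefore cover $[0,M]$. The first contains $0$ and the second contains $M$. By connectedness they intersect, so $\min_\mu\sigma_\mu(S)\le\delta_n$.

*Step 2: choosing the parameter.* Define $B$ to draw $\mu\in[0,M]$ with density

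$$
w_S(\mu)\propto\exp\big(-\sigma_\mu(S)\ln n\big)
$$

and then run $B_{\mu,b_\mu}$. Fix $\eta>0$. By equicontinuity, $\sigma_\mu(S)\le\delta_n+\eta$ on an interval whose length $l_\eta>0$ is independent of $S$ and $n$. The set $\{\sigma_\mu(S)>\delta_n+2\eta\}$ therefore has $w_S$-probability at most $(M/l_\eta)n^{-\eta}$. Since $\sigma_\mu$ is bounded and $\eta$ is arbitrary,

$$
\int_0^Mw_S(\mu)\,\sigma_\mu(S)\,d\mu\le o(1).\tag{B.3}
$$

*Step 3: the choice adds negligible overfitting.* Let $s>n_0$, and let $Z_i$ have input $x$.

If $c_x=1$, then the expected loss of $B_{\mu,b_\mu}(S_{-i})$ at $Z_i$ equals $e_x$ for every $\mu$. The distribution of $\mu$ does not affect this term.

If $c_x\ge2$, then deleting $Z_i$ leaves $U$ and all the numbers $e_y$ unchanged. In (B.2), one summand changes by $O(1)$, and the factor $1/s$ changes by $O(n^{-2})$. The sums are $O(n\rho)$. Hence $\sigma_\mu$ changes by $O(1/(n\rho))=O(n^{\beta-1})$. Since $n^{\beta-1}\ln n\to0$, we get $w_{S_{-i}}\le(1+o(1))\,w_S$.

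Losses are nonnegative, so the two cases give, for the algorithm $B$,

$$
\mathrm{LOO}(S)\le(1+o(1))\int_0^M w_S(\mu)\,\mathrm{LOO}_\mu(S)\,d\mu,\qquad \mathrm{Tr}(S)=\int_0^M w_S(\mu)\,\mathrm{Tr}_\mu(S)\,d\mu .
$$

Both integrals are $O(\rho)$. By (B.3), $\mathrm{LOO}\le(a+o(1))\rho$ and $\mathrm{LOO}-\mathrm{Tr}\le(\Gamma+o(1))\rho$.

Apply Lemma 8 with $D=(n+1)(\Gamma+o(1))\rho$ and $t=O(\rho)$. The term $t/\ln((n+1)/n_0)$ is $O(\rho\sqrt n)=o(n\rho)$, which completes the proof. ∎

### B.4 A Model with Learning Curve $(m+1)^{-\beta}$

We construct a noise-free problem whose inputs are positive integers. For each $N$ and each symmetric $N\times N$ matrix with entries in $\{1,\dots,N^2\}$, the family $\mathcal F$ contains the partial map sending $x\in\{1,\dots,N\}$ to row $x$.

An action is a finite sequence of nonnegative integers, regarded as a guess of a row. If the row has length $N$ and exactly $j$ of its entries are guessed correctly, the loss is $(1+j)^{-\beta}$ for $j<N$, and $0$ for $j=N$. The true row has loss $0$ and the empty guess has loss $1$.

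By symmetry, the rows indexed by $U\setminus\{x\}$ reveal $|U|-1$ entries of row $x$. Our rule guesses these entries and writes $0$ in the other positions. Then $e_f(x,U)=|U|^{-\beta}$, so Proposition 9 applies with $\gamma=1$.

It remains to compute $r(m)$. Consider the algorithm that reproduces observed rows and applies the rule at other inputs. It satisfies $\mathrm{LOO}(S)\le|U|^{1-\beta}/|S|\le|S|^{-\beta}$. Therefore $r(m)\le(m+1)^{-\beta}$.

Conversely, take $N>m$, a uniformly random symmetric matrix, and uniform inputs. The test input is unobserved with probability at least $1-m/N$. In that case at most $m$ entries of its row have been revealed, and the others are uniform and independent of the algorithm's output. The probability of guessing any of the latter is at most $N/N^2$. Hence

$$
r(m)\ge\Big(1-\frac mN\Big)\Big(1-\frac1N\Big)(m+1)^{-\beta}.
$$

Letting $N\to\infty$ completes the proof of Theorem 2. ∎

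## Appendix C. Details for VC Classes: Proof of Theorem 4

### C.1 Clean Labels: Upper Bound

Write $\nu=\nu(\mathcal F)$ and $\varepsilon=\varepsilon_n$. Reserve the first data point $(x_0,y_0)$, and let $\mathcal F'=\{f\in\mathcal F:f(x_0)=y_0\}$. For each finite $U$, form the graph on the restrictions of $\mathcal F'$ to $U$, joining those that differ at one input. Adding $x_0$ to $U$ does not change this graph. Thus each of its subgraphs has at most $\nu$ edges per vertex.

By the flow argument of Haussler et al. (1994), each edge of such a graph can divide one unit of charge between its endpoints so that every vertex receives at most $\nu$. This defines a rule. If the known labels determine the missing one, predict it. Otherwise they determine an edge, and we predict each endpoint with probability equal to the charge given to the other. Then $\sum_{x\in U}e_f(x,U)\le\nu$ for all $f\in\mathcal F'$.

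Use $B_{\mu,0}$ with $\mu=n\varepsilon/(2\nu)$, and put $\Lambda=\ln(1+\mu)$. For $|S|\ge n/2$, equations (B.1) and (B.2) give

$$
\mathrm{Tr}(S)\le\mathrm{LOO}(S)\le\frac{2\kappa(\mu)\nu}{n}=\frac{\varepsilon}{\Lambda},\qquad |S|\,(\mathrm{LOO}(S)-\mathrm{Tr}(S))\le\frac{\nu}{\Lambda}.
$$

Conditionally on the reserved point, apply Lemma 8 to the other $n-1$ points with $n_0=\lfloor n/2\rfloor$. The resulting algorithm has expected risk at most $\varepsilon/\Lambda$, which is at most $\varepsilon$ for large $n$. The reserved point adds at most this risk to $n\,\mathrm{Gap}$. Consequently,

$$
n\,G_n(\varepsilon)\le\frac{\nu+\varepsilon/\ln2+\varepsilon}{\Lambda}=(1+o(1))\,\frac{\nu}{\ln(n\varepsilon)}.
$$

### C.2 Clean Labels: Lower Bound

Fix a set $W$ of restrictions to $U\cup\{x_0\}$ that agree at $x_0\notin U$, and let $k=|U|$. For $f\in W$ and $t\in\mathbb R^U$, let $Q_{f,t}$ be labeled by $f$, with input masses proportional to $1$ at $x_0$ and to $e^{t_x}$ at $x\in U$.

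Let $A$ satisfy $\mathrm{Exc}(A)\le\varepsilon$. Let $\Phi_{f,x}(t)$ be the probability that its output errs at $x$ when trained on $Q_{f,t}$. Write $\pi_x$ for the mass of $x$, and $c_x$ for its multiplicity in the sample. The derivative of the sample log-likelihood with respect to $t_x$ is $c_x-n\pi_x$, and these differences sum to zero over $U\cup\{x_0\}$. Therefore

$$
n\,\mathrm{Gap}(A,Q_{f,t})=\sum_{x\in U\cup\{x_0\}}\mathbb E\big[(n\pi_x-c_x)\mathbf 1\{\text{error at }x\}\big]=-\sum_{x\in U}\frac{\partial}{\partial t_x}\big(\Phi_{f,x}-\Phi_{f,x_0}\big).\tag{C.1}
$$

Fix $\eta\in(0,1)$, and let each $t_x$ range over $[\ln(\eta/n),\ln(\varepsilon/\eta)]$. For large $n$, this interval has positive length $\ln(n\varepsilon/\eta^2)$, and $1+\sum_xe^{t_x}\le2$ throughout the box. We make three observations.

- The mass of $x_0$ is at least $1/2$, so $0\le\Phi_{f,x_0}\le2\varepsilon$.
- On the face where $t_x$ is largest, $\pi_x\ge\varepsilon/(2\eta)$, so $\Phi_{f,x}\le2\eta$.
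- On the face where $t_x$ is smallest, $x$ is absent from the sample with probability at least $1-\eta$. If $f,f'\in W$ differ only at $x$, then $\Phi_{f,x}+\Phi_{f',x}\ge1-\eta$ on this face.

For a fixed $x$, the pairs in the last observation are disjoint. Average (C.1) uniformly over $f\in W$ and over the box, integrating the term for $x$ along $t_x$. This gives

$$
n\,\mathrm{Gap}(A)\ge\frac{(1-\eta)\,|E(W)|/|W|-2k(\varepsilon+\eta)}{\ln(n\varepsilon/\eta^2)}.
$$

Multiply by $\ln(n\varepsilon)$, let $n\to\infty$, then let $\eta\to0$, and finally take the supremum over $W$. This proves part (i). ∎

### C.3 Arbitrary Labels

Let $Q$ be uniform on a shattered set of $v$ inputs, with uniformly random labels. Every classifier has risk $1/2$ under $Q$. Put $s=1/(144\varepsilon^2)\ge1$ and $\theta=2vs$, and let $P\sim\mathrm{DP}(\theta,Q)$.

Under this Dirichlet law, the conditional probability of label $1$ at each input has distribution $\mathrm{Beta}(s,s)$ and is independent of the input marginal. Write such a probability as $(1+\zeta)/2$. Since the inputs are shattered, $\mathbb E\,\mathrm{Opt}(P)=(1-\mathbb E|\zeta|)/2$.

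We have $\mathbb E\zeta^2=1/(2s+1)$ and $\mathbb E\zeta^4=3/((2s+1)(2s+3))$. Hölder's inequality gives

$$
\mathbb E|\zeta|\ge\frac{(\mathbb E\zeta^2)^{3/2}}{(\mathbb E\zeta^4)^{1/2}}\ge\frac1{\sqrt{3(2s+1)}}\ge\frac1{3\sqrt s}=4\varepsilon .
$$

If $\mathrm{Exc}(A)\le\varepsilon$, Lemma 7 now yields $\varepsilon+(n/\theta)\,\mathrm{Gap}(A)\ge2\varepsilon$. Hence $\mathrm{Gap}(A)\ge\theta\varepsilon/n=v/(72n\varepsilon)$.

For the upper bound, we use the standard inequality

$$
\mathbb E_{S\sim Q^m}\sup_{f\in\mathcal F}\big|\mathrm{Risk}_Q(f)-\mathrm{EmpRisk}_S(f)\big|\le C_0\sqrt{v/m},
$$

valid for every $Q$ with a universal constant $C_0$ (Devroye and Lugosi, 2001). Empirical risk minimization on $m=\lceil C_0^2v/\varepsilon^2\rceil$ points thus has excess risk and gap at most $\varepsilon$. Running it on the first $m$ of $n$ points gives gap at most $m\varepsilon/n$. ∎

## Appendix D. Remaining Proofs

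### D.1 Proof of Theorem 3

*Lower bound.* Suppose that $A$ has data length $n$ and $\mathrm{Exc}(A)\le\varepsilon/2$. Then $r(m)\le\varepsilon/2$ for all $m\ge n$. The supremum defining $d$ is therefore attained at some $1\le m<n$, and $m\ge d$ because $r\le1$.

Put $x=n/m$, $\Lambda=\ln(ex)$, $\theta=m/(4\Lambda)$ and $\lambda=n/\theta$. Since $\Lambda\le x$ and $x\ge1$, we have $1+4\Lambda x\le e^2x^2$. Thus

$$
n_\lambda=\theta\ln(1+4\Lambda x)\le m/2 .
$$

Theorem 1 gives $\varepsilon/2+\lambda\,\mathrm{Gap}(A)\ge r(m)/2$. Therefore

$$
\mathrm{Gap}(A)\ge\frac{m\,(r(m)-\varepsilon)}{8n\ln(en/m)}\ge\frac{d}{8n\ln(en/d)}.
$$

*Upper bound.* For $k\ge1$, define

$$
\Delta(k)=\sup_{Q\in\mathcal Q}\ \max_{1\le j\le k}\ j\,\big(\mathrm{Opt}(Q)-\mathbb E_{S\sim Q^j}\mathrm{Opt}(\widehat Q_S)\big)\in[0,k].
$$

We claim that

$$
\Delta(2k)\le\Delta(k)+2k\,r(k).\tag{D.1}
$$

Fix $Q\in\mathcal Q$, $k<j\le2k$ and $S\sim Q^j$. Let $B$ have data length $k$ and $\mathrm{Exc}(B)\le r(k)+\eta$. Run $B$ on $k$ entries of $S$ drawn uniformly with replacement, and call the output $h$. Since $\widehat Q_S\in\mathcal Q$,

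$$
\mathbb E\,\mathrm{EmpRisk}_S(h)\le\mathbb E\,\mathrm{Opt}(\widehat Q_S)+r(k)+\eta .
$$

Condition on the chosen indices, and let $I$ be their set. Each point outside $I$ is independent of $h$, so its expected loss is at least $\mathrm{Opt}(Q)$. The expected total loss on $I$ is at least $|I|\,\mathrm{Opt}(Q)-\Delta(k)$. Hence $j\,\mathbb E\,\mathrm{EmpRisk}_S(h)\ge j\,\mathrm{Opt}(Q)-\Delta(k)$. Combining the two bounds and letting $\eta\to0$ proves (D.1).

Let $k_0=\lfloor d\rfloor+1$, $J=\lceil\log_2(1/\varepsilon)\rceil$ and $m=2^Jk_0$. Then $k_0/\varepsilon\le m\le2k_0/\varepsilon\le n$. By the definition of $d$, we have $r(k)\le\varepsilon+d/k$. In particular $r(m)<2\varepsilon$, and iterating (D.1) gives $\Delta(m)\le k_0+2m\varepsilon+2dJ$.

Let $A$ run an algorithm with excess risk at most $2\varepsilon$ on the first $m$ of its $n$ points. Its training error on those points is at least their minimal empirical risk. Therefore

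$$
n\,\mathrm{Gap}(A)\le2m\varepsilon+\Delta(m)\le k_0(9+2J)\le(d+1)\big(11+2\log_2(1/\varepsilon)\big).\qquad∎
$$

### D.2 Proof of Theorem 5

Let $Q\in\mathcal Q$ and $P\sim\mathrm{DP}(\theta,Q)$. In (A.1), put $R_j=\prod_{i\le j}(1-V_i)$ and $b=\lceil\theta\rceil\le2\theta$. Since $\mathbb E(1-V_i)^{4\theta}=1/5$, Markov's inequality gives

$$
\Pr\big(R_{kb}>e^{-k/8}\big)\le e^{k\theta/2}\,5^{-kb}\le e^{-k\theta}\qquad(k\ge1).
$$

With probability at least $1-2e^{-\theta}$, none of these events occurs. In that case, for every $k\ge0$, the $b$ weights with indices $kb+1,\dots,(k+1)b$ have total mass at most $e^{-k/8}$. By concavity, the sum of their $\alpha$-th powers is at most $b^{1-\alpha}e^{-k\alpha/8}$. Merging weights located at the same point can only decrease a sum of $\alpha$-th powers. Thus, simultaneously for all $\alpha\in(0,1)$,

$$
\sum_zP(z)^\alpha\le\frac{(2\theta)^{1-\alpha}}{1-e^{-\alpha/8}},
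$$

which means that $P\in\mathcal Q_\theta$.

Use (A.3) with $\lambda=n/\theta$ and $m=\lceil2n_\lambda\rceil$, so that $p\le1/2$. The supremum in Theorem 5 is nonnegative, because $\mathcal Q_\theta$ contains a point mass. Also, $\mathrm{Exc}+\lambda\,\mathrm{Gap}\le1+\lambda$ always. The left side of (A.3) is therefore at most that supremum plus $2(1+\lambda)e^{-\theta}$. Taking the supremum over $Q$ completes the proof. ∎

### D.3 Proof of Corollary 6

A random labeling of arbitrarily many uniformly distributed inputs shows that $r(m)\ge1/2$ for every $m$. Take $\theta=e^H/C_\alpha$. If $C$ is large enough, the assumptions imply $\theta\ge1$ and $2(1+n/\theta)e^{-\theta}\le1/20$. By Theorem 5, an algorithm with the stated accuracy has worst-case gap at least

$$
\frac{\theta}{n}\Big(\frac14-\frac1{20}-\frac1{10}\Big)=\frac{e^H}{10\,C_\alpha n}.
$$

Conversely, memorize the labels of the first $m=\lceil10^{1/(1-\alpha)}e^H\rceil\le n$ points, and predict $0$ elsewhere. If $H_\alpha(Q)\le H$, the expected risk is at most

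$$
\sum_zQ(z)(1-Q(z))^m\le\sum_z\min\{Q(z),1/m\}\le m^{\alpha-1}\sum_zQ(z)^\alpha\le\frac1{10}.
$$

Only $m$ points are used, so the gap is at most $m/n$. ∎
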